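# Singularities of Monotone Vector Fields When the Metric Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz vector field on a ball of $\mathbb R^n$ has a singularity and is monotone for some Riemannian metric. An algorithm may evaluate the field, but of the metric it knows only bounds on the eigenvalues and on the Lipschitz constant. Put $L=\log_2(1/\varepsilon)$. We prove that, for fixed $n$, the number of evaluations needed to find a point where the field has norm at most $\varepsilon$ is of exact order $L^n$. The lower bound holds for randomized algorithms, even when the metric has constant negative curvature. For starting points within a dimension-free distance of a singularity, a second algorithm uses $(nL)^{O(\log L)}$ evaluations and real arithmetic operations. This is optimal, up to the constant in the exponent, when $\log_2L\le n\le L^{O(1)}$.

**Key words.** ellipsoid method, Hadamard manifold, monotone vector field, oracle complexity, unknown metric.

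## 1. Introduction

A vector field that is not monotone in the Euclidean sense may be monotone for another Riemannian metric. Ferreira, Lucambio Pérez and Németh [7] used this observation to solve nonmonotone problems. Their example is the field $(p_2\sinh p_1,\,1-\cosh p_1)$, which is monotone in the hyperbolic half-plane. Such *monotone-transformable* problems are studied further in [3].

To apply the method of [7] one must first find the metric and its geodesics. The same is true of later extragradient methods, whose bounds for monotone fields are polynomial in $1/\varepsilon$, see [10]. In this paper we ask what the mere existence of the metric is worth.

Two cases serve for comparison. For Euclidean monotone maps one has cutting-plane methods, see [12], whose cost is governed by $L=\log_2(1/\varepsilon)$. For Lipschitz fields whose singularity is guaranteed only by Brouwer's theorem, a power of $1/\varepsilon$ is necessary, see [9]. In our problem an evaluation does not supply a cutting plane. The half-space $\{q: g_p(X(p),\exp_p^{-1}q)\le0\}$ used in [7] depends on the metric $g$, and so does its tangent hyperplane at $p$.

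We work with the class $\mathcal M_n(K,r)$ of Definition 1. It consists of the 1-Lipschitz fields on the unit ball that vanish within distance $r\le1/2$ of the center and are monotone for some metric with bounds $K\ge2$. Our results are the following.

1. For fixed $n,K,r$, the optimal number of evaluations is $\Theta(L^n)$ (Theorems 4.1 and 6.1). The upper bound is deterministic. The lower bound holds for randomized algorithms and hyperbolic metrics.
2. For $r\le r_0(K)$, a radius independent of $n$, $(nL)^{O(\log L)}$ evaluations and arithmetic operations suffice (Theorem 5.1). For such $r$ and $\log_2L\le n\le L^{O(1)}$, the optimal number of evaluations is $L^{\Theta(\log L)}$.

The closest earlier results at high accuracy concern convex functions and a known metric. Rusciano [14] bounds the number of subgradient evaluations on Hadamard manifolds. Criscitiello, Martínez-Rubio and Boumal [2] give an ellipsoid method in constant curvature, and [18] gives one on locally symmetric manifolds. Functions that are convex in unknown coordinates are treated in [6], and games with a hidden monotone structure and a known representation map in [15]. Without strong convexity or strong monotonicity, the bounds in those two papers are polynomial in $1/\varepsilon$.

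The bound $O(L^n)$ resembles that of Shellman and Sikorski [16] for maps nonexpansive in the maximum norm. For that problem polynomially many queries turned out to suffice [1]. For ours the exponent $n$ cannot be lowered.

Section 2 fixes the model and derives the one inequality through which monotonicity enters our algorithms. Section 3 proves an approximate Debrunner–Flor theorem. Sections 4 and 5 present the two algorithms, and Section 5 ends with an application to Hadamard manifolds with a known metric. Section 6 proves the lower bound.

## 2. Basic Concepts

The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are Euclidean, $\|\cdot\|$ is the operator norm, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. A smooth Riemannian metric is written $g_y(u,v)=\langle u,G(y)v\rangle$. A field $X$ is *monotone for $g$* on a set if $t\mapsto g(X(c(t)),c'(t))$ is nondecreasing along every geodesic segment $c$ in that set, see [7, Proposition 4.1].

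DEFINITION 1. Let $K\ge2$ and $0<r\le1/2$. A map $X:\mathbb B\to\mathbb R^n$ belongs to $\mathcal M_n(K,r)$ if it is 1-Lipschitz, has a zero in $r\mathbb B$, and is monotone on $\mathbb B$ for some metric satisfying
$$K^{-1}I\preceq G(y)\preceq KI,\qquad \|G(y)-G(y')\|\le K|y-y'|. \tag{2.1}$$

Throughout, $0<\varepsilon\le1/4$ and $L=\log_2(1/\varepsilon)$. An *$\varepsilon$-singularity* is a point $p$ with $|X(p)|\le\varepsilon$. An algorithm knows $n,K,r,\varepsilon$, evaluates $X$ at adaptively chosen points of $\mathbb B$, and must output an $\varepsilon$-singularity. Arithmetic is exact and includes square roots. We put $\gamma=2K^3$.

LEMMA 2.1. *Let $X\in\mathcal M_n(K,r)$ and $y,y'\in\frac34\mathbb B$ with $|y-y'|\le1/(12K^2)$. Then*
$$\langle X(y)-X(y'),G(y')(y-y')\rangle\ge-\gamma\big(|X(y)|+|X(y')|\big)|y-y'|^2. \tag{2.2}$$

*Proof.* By (2.1), geodesics satisfy $|c''|\le\kappa|c'|^2$ with $\kappa=3K^2/2$. Put $s=|y-y'|$, so that $\kappa s\le1/8$.

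For $|v-(y-y')|\le\kappa s^2$, let $c_v$ be the geodesic from $y'$ with velocity $v$. On $[0,1]$ its Euclidean speed is at most $|v|/(1-\kappa|v|)\le\sqrt2s$. Hence it stays in $\mathbb B$ and $|c_v''|\le2\kappa s^2$. By Taylor's formula, the map $v\mapsto v+y-c_v(1)$ sends this ball of velocities into itself. A fixed point gives a geodesic $c$ from $y'$ to $y$, and both $c'(0)$ and $c'(1)$ lie within $\kappa s^2$ of $y-y'$.

Monotonicity along $c$ yields
$$\langle G(y)X(y)-G(y')X(y'),y-y'\rangle\ge-K\kappa\big(|X(y)|+|X(y')|\big)s^2 .$$
Replacing $G(y)$ by $G(y')$ changes the left side by at most $K|X(y)|s^2$, and $K\kappa+K\le\gamma$. □

## 3. Almost Monotone Maps

DEFINITION 2. A map $F:B\to\mathbb R^n$ is *$\eta$-almost monotone* if, for all $y,y'\in B$,
$$\langle F(y)-F(y'),y-y'\rangle\ge-\eta\big(|F(y)|+|F(y')|\big)|y-y'|. \tag{3.1}$$

We need a point that lies almost on the correct side of every hyperplane $y+F(y)^\perp$. Applying (3.1) at a solution $y'$ of the variational inequality is not enough, because $|F(y')|$ may be far larger than $|F(y)|$. The next proposition removes this difficulty. The first step of its proof is the usual argument for the Debrunner–Flor theorem [4].

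PROPOSITION 3.1. *Let $0<\alpha\le1$ and*
$$\eta=\frac{\alpha}{4(n+1)}\Big(\frac{\alpha}{4n}\Big)^n.$$
*If $F$ is $\eta$-almost monotone on a nonempty compact convex set $B\subset\mathbb R^n$, then there is $y^*\in B$ such that*
$$\langle F(y),y^*-y\rangle\le\alpha|F(y)|\,|y^*-y|\quad\text{for all }y\in B. \tag{3.2}$$

*Proof.* Otherwise the relatively open sets $U_y=\{w\in B:\langle F(y),w-y\rangle>\alpha|F(y)||w-y|\}$ cover $B$. Take a partition of unity $(\phi_i)$ subordinate to a finite subcover $(U_{y_i})$. By Brouwer's theorem, $w=\sum\phi_i(w)y_i$ for some $w$.

Translate $w$ to $0$. By Carathéodory's theorem, $0$ is a convex combination of at most $n+1$ points $y_i$ satisfying
$$\langle F_i,y_i\rangle<-\alpha|F_i|d_i,\qquad\text{where } F_i=F(y_i)\ne0,\quad d_i=|y_i|>0 .$$
After rescaling the coefficients, $\sum\mu_iy_i/d_i=0$ for a probability vector $\mu$.

Put $\tau_m=(\alpha/4n)^m/(n+1)$. Some $\mu_i$ is at least $\tau_0$, so one of the $n+1$ intervals $[\tau_{m+1},\tau_m)$, $0\le m\le n$, contains no $\mu_i$. Fix this $m$ and keep only the indices with $\mu_i\ge\tau_m$. With sums over these indices, set
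$$\lambda_i=\mu_i/d_i,\qquad\Lambda=\sum\lambda_i,\qquad s=\sum\lambda_iy_i .$$
Then $|s|\le n\tau_{m+1}=\alpha\tau_m/4$, $\ \sum\lambda_id_i\le1$ and $\Lambda d_i\ge\tau_m$. Now
$$\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle F_i-F_j,y_i-y_j\rangle=\sum_i\lambda_i\langle F_i,\Lambda y_i-s\rangle\le\sum_i\lambda_i|F_i|\big(|s|-\alpha\Lambda d_i\big).$$
By (3.1) and $|y_i-y_j|\le d_i+d_j$, the left side is at least $-\eta\sum_i\lambda_i|F_i|(\Lambda d_i+1)$. Hence, for some $i$,
$$\tfrac34\alpha\tau_m\le(\alpha-\eta)\Lambda d_i\le|s|+\eta\le\tfrac12\alpha\tau_m,$$
a contradiction. □

Let $N_B(y)$ be the normal cone of $B$ at $y$, and put $\operatorname{res}_B(y)=\operatorname{dist}(-F(y),N_B(y))$. If $F$ is continuous, letting $y\to y^*$ along segments in (3.2) gives $\langle F(y^*),v\rangle\ge-\alpha|F(y^*)||v|$ on the tangent cone of $B$ at $y^*$. Equivalently,
$$\operatorname{res}_B(y^*)\le\alpha|F(y^*)|. \tag{3.3}$$

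## 4. Nested Bisection Method

### 4.1. STATEMENT OF THE ALGORITHM

Put $\theta_k=(13\sqrt n)^{k-n}/(8\sqrt n)$ for $0\le k\le n$. Take $\alpha=\theta_0$ and the corresponding $\eta$ of Proposition 3.1, and set
$$h=\frac{\eta}{6K\gamma},\qquad h_0=\frac{h}{3\sqrt n},\qquad\tau=\frac{\alpha\varepsilon}{3K^2\sqrt n}.$$
A *box* is a product of compact intervals, some of which may be points. The following procedure acts on a map $F$ and a box $B$ of dimension $k$.

**Procedure Bisect$(B)$**

1. Initialization. If $k=0$, return the point $B$. Otherwise put $C=B$.
2. Iterative step. While the longest side of $C$ has length $2\rho>\tau$, let $i$ be its index and $c$ the center of $C$.
   - (a) Compute $y=\mathrm{Bisect}(B')$, where $B'=\{x\in B: x_i=c_i,\ |x-c|_\infty\le2\rho\}$.
   - (b) If $\operatorname{res}_B(y)\le\theta_k|F(y)|$, return $y$.
   - (c) If the $i$th component $F^i(y)$ is positive, delete the upper quarter of the $i$th side of $C$. Otherwise delete the lower quarter.
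3. Return a vertex of $C$ minimizing $\langle F(c),\cdot\rangle$, where $c$ is the center of $C$.

The map $F$ is evaluated at every returned point.

**Algorithm 1.** Fix a finite $h$-net, in operator norm, of the symmetric matrices $W$ with $K^{-1}I\preceq W\preceq KI$. For every $W$ in the net and every cube $B\subset\mathbb B$ with side $4h_0$ and center in $h_0\mathbb Z^n$, run Bisect$(B)$ with $F=WX$. Stop as soon as an evaluated point is an $\varepsilon$-singularity.

### 4.2. CONVERGENCE ANALYSIS

LEMMA 4.1. *Let $F$ be $K$-Lipschitz and $\eta$-almost monotone on a box $B$ of dimension $k$. Suppose that $|F|\ge\varepsilon/K$ at all evaluated points. Then Bisect$(B)$ returns a point $y$ with $\operatorname{res}_B(y)\le\theta_k|F(y)|$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Take $y^*\in B$ as in (3.2). We claim that $y^*$ remains in $C$.

Suppose that $y^*\in C$ at the start of an iteration. The box $B'$ has dimension $k-1$, so the induction hypothesis gives
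$$-F(y)=v+v'-F^i(y)e_i+w,\qquad|w|\le\theta_{k-1}|F(y)| .$$
Here $v\in N_B(y)$, and $v'$ collects the normals to the added faces. Thus $v'_j\neq0$ only if $|y_j-c_j|=2\rho$, and then $v'_j$ has the sign of $y_j-c_j$.

Since $|y^*-c|_\infty\le\rho$, we have $\langle v',y-y^*\rangle\ge\rho|v'|$ and $|y-y^*|\le3\sqrt n\rho$. Therefore (3.2) gives
$$\rho|v'|+F^i(y)(y_i^*-c_i)\le6\sqrt n\,\theta_{k-1}\,\rho\,|F(y)| .$$
If $y^*$ lies in the quarter to be deleted, the second term on the left is at least $\rho|F^i(y)|/2$. In that case
$$\operatorname{res}_B(y)\le|v'|+|F^i(y)|+|w|\le13\sqrt n\,\theta_{k-1}|F(y)|=\theta_k|F(y)|,$$
and the procedure returns in (b). This proves the claim.

It remains to consider step 3, where $C$ has diameter at most $\sqrt n\tau$. If $F^j(c)>0$ and $y^*_j$ is the lower endpoint of the $j$th side of $B$, then so is $y_j$. The same holds for $F^j(c)<0$ and upper endpoints. Hence
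$$\operatorname{dist}(-F(c),N_B(y))\le\operatorname{dist}(-F(c),N_B(y^*)).$$
Using (3.3) and the Lipschitz bound, we get
$$\operatorname{res}_B(y)\le\alpha|F(y)|+3K\sqrt n\tau\le2\alpha|F(y)|\le\theta_k|F(y)|.\qquad\square$$

THEOREM 4.1. *For $X\in\mathcal M_n(K,1/2)$, Algorithm 1 finds an $\varepsilon$-singularity after at most $C(n,K)L^n$ evaluations.*

*Proof.* For any $F$, each loop has at most $n\lceil\log_{4/3}(1/\tau)\rceil$ iterations, and the recursion has depth $n$. The number of pairs $(W,B)$ depends only on $n$ and $K$. This gives the count.

Suppose that no evaluated point is an $\varepsilon$-singularity. Let $z\in\frac12\mathbb B$ be a zero of $X$. Consider a run in which $\|W-G(z)\|\le h$ and the center of $B$ is within $h_0$ of $z$ in the maximum norm. All points of $B$ are within $h$ of $z$, so $\|W-G\|\le(K+1)h$ on $B$. Also $|X|\le K|F|$. By (2.2), $F$ satisfies (3.1) with constant $K(K+1+2\gamma)h\le\eta$.

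By Lemma 4.1, this run returns $y$ with $-F(y)=v+w$, where $v\in N_B(y)$ and $|w|\le\theta_n|F(y)|$. The point $z$ is at distance at least $h_0$ from $\partial B$. Hence
$$\langle F(y),z-y\rangle\ge h_0|v|-3\sqrt n\,h_0|w|\ge\tfrac12h_0|F(y)| .$$
On the other hand, (3.1) and $F(z)=0$ bound the left side by $3\sqrt n\,\eta h_0|F(y)|\le\frac38h_0|F(y)|$. Since $F(y)\ne0$, this is a contradiction. □

The bounds on the metric need not be known either.

COROLLARY 4.1. *For every open set $U\subset\mathbb R^n$ there is a single algorithm with the following property. Let $X$ be locally Lipschitz on $U$, with a singularity near which it is monotone for some Riemannian metric. Then there is $c>0$, depending on $X$, such that the evaluated points satisfy*
$$\min_{i\le k}|X(p_i)|\le\exp(-ck^{1/n})\quad\text{for all large }k .$$

*Proof.* Enumerate the pairs formed by a closed ball $x+\rho\mathbb B\subset U$ with rational data and an integer $K\ge2$. For each pair, apply Algorithm 1 to $X(x+\rho\,\cdot)/K$ with $L=2,4,8,\dots$ in turn. Interleave these processes, giving the $j$th a fraction $2^{-j}$ of the evaluations. For some pair the rescaled field belongs to $\mathcal M_n(K,1/2)$, and Theorem 4.1 applies. □

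## 5. A Method That Learns the Metric

Algorithm 1 is exponential in $n$. We now run the ellipsoid method on the unknown pair $(G(z),G(z)z)$, where $z$ is a singularity. Cutting planes in the coefficients of an unknown Lyapunov function appear in [13], and separation by a proximal point in [17].

The obstacle here is the quadratic error in (2.2). In a ball of radius $\rho$, we can trust a cut only if its depth is at least of order $\rho^2$. We produce such a cut by solving problems of the same kind in balls whose radius is of order $\rho^2$.

### 5.1. REGULARIZED FIELDS

Put $A=4K^2$ and $\Omega=(8K\gamma)^{-1}\mathbb B$. A *regularized field with modulus* $\lambda>0$ is a field $Y(y)=X(y)+\lambda(y-a)$ with $a\in\Omega$. If $c\in\Omega$ and $t>0$, then $Y+t(\cdot-c)$ is a regularized field with modulus $\lambda+t$.

Substituting $|X(y)|\le|Y(y)|+\lambda|y-a|$ in (2.2) gives, for $y,y'\in\Omega$,
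$$\langle Y(y)-Y(y'),G(y')(y-y')\rangle\ge\Big(\frac{\lambda}{2K}-\gamma\big(|Y(y)|+|Y(y')|\big)\Big)|y-y'|^2. \tag{5.1}$$

LEMMA 5.1. *Let $w\in\Omega$. Every zero of $Y$ in $\Omega$ lies in the ball with center $w$ and radius $A|Y(w)|/\lambda$. In particular, there is at most one. If this ball lies in the interior of $\Omega$, then it contains a zero.*

*Proof.* Suppose that $y\in\Omega$ and $Y(y)=-\beta(y-w)$ with $\beta\ge0$. Put $s=|y-w|$. By (5.1),
$$-\frac{\beta s^2}{K}+K|Y(w)|s\ge\frac{\lambda s^2}{2K}-\gamma\beta s^3-\gamma|Y(w)|s^2 .$$
Since $\gamma s\le1/K$, it follows that $s\le A|Y(w)|/\lambda$. The case $\beta=0$ is the first assertion.

For the last assertion, solve the Euclidean variational inequality for $Y$ on a slightly larger concentric ball. The estimate excludes solutions on the boundary, so the solution is a zero. □

### 5.2. STATEMENT OF THE ALGORITHM

In this section we use the constants
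$$M=32K\gamma A^5,\quad\rho_0=\frac1{2M},\quad r_0=\frac{\rho_0}{2A},\quad\rho_*=\frac{\varepsilon}{16K\gamma A},\quad\tau=\rho_*^4 .$$
Consider the space of pairs $(W,b)$, with $W$ symmetric and $b\in\mathbb R^n$, under the Frobenius norm. Let $\mathcal P$ be the convex subset defined by $(2K)^{-1}I\preceq W\preceq2KI$ and $|b|\le2K$.

**Procedure Locate$(Y,x,\rho)$**, for a regularized field $Y$ with modulus $\lambda$

1. Initialization. Put $s=8K\gamma A^4\rho^2$ and $\rho'=4As=M\rho^2$. Start the central-cut ellipsoid method from the ball of radius $2K\sqrt{n+1}$, which contains $\mathcal P$.
2. Iterative step. Let $(W,b)$ be the current center. If it is outside $\mathcal P$, cut with a half-space containing $\mathcal P$. Otherwise put $c=x+\rho W^{-1}b$ and proceed as follows.
   - (a) Case $\rho\le\rho_*$. If $A|Y(c)|\le\lambda\tau$, return $c$. Otherwise put $e=Y(c)/|Y(c)|$.
   - (b) Case $\rho>\rho_*$. Start with $t=\max\{\lambda,A|Y(c)|/s\}$ and compute $q=\mathrm{Locate}(Y+t(\cdot-c),c,\rho')$.
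     - If $|c-q|\ge2s$, put $e=(c-q)/|c-q|$.
     - If $|c-q|<2s$ and $t\le\lambda$, return $\mathrm{Locate}(Y,c,\rho')$.
     - Otherwise halve $t$, recompute $q$ and repeat these tests.
   - (c) Cut with the half-space $\{(W',b'):\langle e,W'(c-x)-\rho b'\rangle\ge0\}$, whose boundary contains $(W,b)$.

**Algorithm 2.** Return $\mathrm{Locate}(Y,0,\rho_0)$ for $Y(y)=X(y)+\varepsilon y$.

### 5.3. CONVERGENCE ANALYSIS

Implied constants depend only on $K$. We call the input $(Y,x,\rho)$ *valid* if $\lambda\ge\varepsilon$, $\ \rho\le\rho_0$, $\ |x|\le2A(\rho_0-\rho)$, and $Y$ has a zero $z$ with $|z-x|\le\rho$.

LEMMA 5.2. *On a valid input, Locate returns a point within $\tau$ of $z$. It performs $O(n^4(L+\log n))$ iterations, each making $O(L)$ direct recursive calls, all with valid input.*

*Proof.* Since $\rho'\le\rho/2$, we may use induction on the number of levels needed to reach $\rho\le\rho_*$. We have
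$$|c-x|\le A\rho,\qquad|c-z|\le2A\rho,\qquad|c|\le2A(\rho_0-\rho').$$
Also, $Y$ is Lipschitz with constant $1+\lambda\le2\lambda/\varepsilon$. We show that every returned point is correct, and that every vector $e$ satisfies
$$\langle e,G(z)(c-z)\rangle\ge\mu,\qquad\text{where }\mu=\frac{\varepsilon^2\tau}{16KA}. \tag{5.2}$$

*Case (a).* A returned point is correct by Lemma 5.1. Otherwise $|c-z|\ge\varepsilon\tau/(2A)$. Moreover,
$$|Y(c)|\le\frac{2\lambda}{\varepsilon}|c-z|\le\frac{\lambda}{4K\gamma}.$$
By (5.1), $\langle Y(c),G(z)(c-z)\rangle\ge\lambda|c-z|^2/(4K)$. After division by $|Y(c)|$ the right side is at least $\varepsilon|c-z|/(8K)\ge\mu$.

*Case (b).* Apply Lemma 5.1 to $Y+t(\cdot-c)$ with $w=z$. The resulting ball lies in $3A^2\rho_0\mathbb B$, which is interior to $\Omega$. So this field has a zero $y_t$, and $|y_t-z|\le2A^2\rho$.

For the initial $t$, the lemma with $w=c$ gives $|y_t-c|\le s$. Since $Y(y_t)=t(c-y_t)$, the lemma with $w=y_t$ gives
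$$|y_{t/2}-y_t|\le A|c-y_t|,\qquad|z-y_t|\le\frac{At}{\lambda}|c-y_t| .$$
Suppose that the call for $t$ is valid, so that $|q-y_t|\le\tau\le s^2\le s$. If $|c-q|<2s$, then $|c-y_t|\le3s$. Hence $y_{t/2}$ lies within $3(A+1)s\le\rho'$ of $c$, and so does $z$ if $t\le\lambda$. Thus all calls are valid and a returned point is correct. The initial ratio $t/\lambda$ is $\varepsilon^{-O(1)}$, so there are $O(L)$ calls.

If instead $|c-q|\ge2s$, then $|c-y_t|\ge s$. Put $\bar e=(c-y_t)/|c-y_t|$. Inequality (5.1) for $Y$ at $y_t$ and $z$ gives
$$\langle\bar e,G(z)(y_t-z)\rangle\ge-\gamma|y_t-z|^2\ge-\frac{s}{2K}.$$
Adding $\langle\bar e,G(z)(c-y_t)\rangle\ge s/K$, we get $\langle\bar e,G(z)(c-z)\rangle\ge s/(2K)$. Finally, $|e-\bar e|\le\tau/s\le s$ and $|G(z)(c-z)|\le2KA\rho\le1/(4K)$. So the left side of (5.2) is at least $s/(4K)\ge\mu$.

To finish, consider $P^*=(G(z),G(z)(z-x)/\rho)$. The linear functional in step (c) has norm at most $(A+1)\rho\le1$, and by (5.2) its value at $P^*$ is at least $\mu$. Therefore the ball of radius $\mu$ about $P^*$, which lies in $\mathcal P$, survives every cut.

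In dimension $\nu$, a central cut multiplies the volume of the ellipsoid by at most $\exp(-1/(2\nu+2))$, see [8]. Here $\nu=O(n^2)$, so the procedure returns within $O(n^4\log(n/\mu))$ iterations. □

THEOREM 5.1. *For $X\in\mathcal M_n(K,r_0)$, Algorithm 2 finds an $\varepsilon$-singularity with $(nL)^{O(\log L)}$ evaluations and arithmetic operations. The radius $r_0$ and the implied constant depend only on $K$.*

*Proof.* Apply Lemma 5.1 to $Y(y)=X(y)+\varepsilon y$, with $w$ a zero of $X$ in $r_0\mathbb B$. It gives a zero $z$ of $Y$ with $|z|\le(A+1)r_0\le\rho_0$. So the input is valid, and the output $p$ satisfies $|X(p)|\le\varepsilon|z|+\tau\le\varepsilon$.

At depth $j$ the radius satisfies $M\rho=2^{-2^j}$. The recursion therefore has depth at most $\log_2L+O(1)$. Each call makes $O(n^5L^2)$ direct calls and does polynomial work of its own. □

### 5.4. HADAMARD MANIFOLDS

When the metric is known, continuation removes the restriction on the starting point. In this subsection distances, norms of tangent vectors and Lipschitz constants are Riemannian.

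COROLLARY 5.1. *Let $H$ be an $n$-dimensional Hadamard manifold whose curvature tensor and its covariant derivative have multilinear norm at most $1$. Let $X$ be monotone and 1-Lipschitz on $H$, with a singularity within a known distance $D\ge1$ of $p_0$. Put $L'=\log_2(D/\varepsilon)$. A point with $\|X\|\le\varepsilon$ can be found with $D(nL')^{O(\log L')}$ arithmetic operations and evaluations of $X$, the metric, $\exp$, $d\exp$ and $\exp^{-1}$.*

*Proof.* In normal coordinates on a unit ball, (2.1) holds with an absolute constant $K$. This follows by applying Gronwall's inequality to the Jacobi equation and to its derivative in a parameter, see [11].

The field $Y_t(p)=X(p)-t\exp_p^{-1}p_0$ is strongly monotone with modulus $t$. It has a zero $z_t$ by [7, Theorem 6.1], whose proof needs only continuity, and $d(p,z_t)\le\|Y_t(p)\|/t$ for all $p$.

If $X(z)=0$, monotonicity gives $g(\exp_{z_t}^{-1}p_0,\exp_{z_t}^{-1}z)\le0$. By the cosine inequality, $d(z_t,p_0)\le D$. Consequently $d(z_t,z_{t'})\le(1-t'/t)D$ for $t'<t$.

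Start at $p_0$ with $t=2D/r_0$, so that $d(p_0,z_t)\le r_0/2$. In normal coordinates at the current point, $Y_t$ is $O(1+tD)$-Lipschitz, by Hessian comparison and because it vanishes in the chart. After normalizing $Y_t$, Theorem 5.1 locates $z_t$ within $\min\{r_0,\varepsilon\}/2$. The accuracy required is $(\varepsilon/D)^{O(1)}$. Now multiply $t$ by $1-r_0/(2D)$. The new zero is within $r_0$ of the current point, so the step can be repeated.

After $O(DL')$ steps we have $t\le\varepsilon/(2D)$, and the computed point satisfies $\|X\|\le tD+\varepsilon/2\le\varepsilon$. □

After scaling, this applies to every symmetric Hadamard manifold, including the positive definite matrices.

## 6. A Lower Bound in Hyperbolic Space

The hard problems are nested binary searches in which every step of an outer search requires a new inner search. This scheme was used for Tarski fixed points in the plane in [5]. We show that a little negative curvature makes it compatible with monotonicity at any depth.

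### 6.1. A MONOTONE FIELD

Fix integers $1\le d\le n$ and $m\ge1$. Put $N=m^d$ and $\theta=r2^{-C_0dm}$, where $C_0$ is a large absolute constant. Define scales and weights by
$$\ell_1=1,\qquad a_j=\theta\ell_j^2,\qquad\delta_j=\theta a_j,\qquad\ell_{j+1}=\theta\delta_j,$$
$$w_d=\delta_d/100,\qquad w_{j-1}=w_j\delta_j^2/600 .$$
Then $\delta_j=\theta^{3\cdot2^j-4}$, and hence
$$\log_2(2/w_1)\le C(r)\,4^dm. \tag{6.1}$$

Choose smooth functions $\sigma$ and $\chi$ with derivatives bounded by $3$, as follows. The function $\sigma$ is odd, nondecreasing and equal to $1$ on $[1/2,\infty)$. The function $\chi$ takes values in $[0,1]$, equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Define
$$V_j(u)=w_j\,\sigma(u_j/\delta_j)\,\pi_j(u),\qquad\pi_j(u)=\prod_{j<k\le d}\chi(u_k/\delta_k),$$
for $j\le d$, and $V_j=0$ for $j>d$. Thus $V$ shows the sign of $u_j$ only where $u_{j+1},\dots,u_d$ are all very small.

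Let $g_0=(1-|u|^2/100)^{-2}|du|^2$ on $\{|u|<10\}$. This is hyperbolic space of curvature $-1/25$.

LEMMA 6.1. *The field $V$ is monotone for $g_0$. Moreover $|V|\le1/50$ and $\|DV\|\le1/25$.*

*Proof.* Write $g_0=e^{2\psi}|du|^2$. Then
$$g_0(\nabla_vV,v)=e^{2\psi}\big(\langle DV\,v,v\rangle+d\psi(V)|v|^2\big).$$
Each product $V_ju_j$ is nonnegative, and $d\psi(V)\ge\sum_jV_ju_j/50$.

The matrix $DV$ is upper triangular, with diagonal entries in $[0,3/100]$. For $2\le k\le d$, the part of column $k$ above the diagonal vanishes unless $|u_k|\ge\delta_k/2$. In that case its norm is at most
$$\frac{6w_{k-1}\pi_k}{\delta_k}=\frac{w_k\delta_k\pi_k}{100}\le\frac{V_ku_k}{50}.$$
So the off-diagonal part of $DV$ has norm at most $d\psi(V)$, which proves monotonicity. The two bounds follow from the same estimates and $\sum w_j\le2w_d$. □

### 6.2. RANDOM COORDINATES

Fix a smooth $\beta\ge0$ that is positive exactly on $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\beta(t-i)=1$. For $j\le d$ and $c\in\mathbb Z^{j-1}$, put
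$$\beta_{j,c}(x)=\prod_{i<j}\beta(x_i/\ell_j-c_i).$$
The set $\{\beta_{j,c}>0\}$ is called a *$j$-cell*. For $j=1$ there is one cell, the whole space. A point $x$ lies in at most $2^d$ of the $j$-cells, and $\beta_{j,c}(x)\ge2^{-d}$ for at least one of them. Such a cell is *dominant* at $x$.

Take independent variables $\xi_{j,c}$, uniform on $[0,a_j]$. Define $u=\Phi(x)$ by
$$u_j=x_j-\varphi_j(x),\qquad\varphi_j=\sum_c\xi_{j,c}\,\beta_{j,c}\quad(j\le d),\qquad\varphi_j=0\quad(j>d).$$
As $\varphi_j$ depends only on $x_1,\dots,x_{j-1}$, the map $\Phi$ is a diffeomorphism of $\mathbb R^n$. Since $a_j/\ell_j^2=\theta$, for large $C_0$ we have
$$|\Phi(x)-x|\le2\theta\le r,\qquad\|D\Phi-I\|,\ \|D^2\Phi\|\le2^{O(d)}\theta\le1/10 .$$

Put $X=(D\Phi)^{-1}(V\circ\Phi)$ and $g=\Phi^*g_0$. By these bounds and Lemma 6.1, $X$ is 1-Lipschitz and monotone for $g$, and $g$ satisfies (2.1) on $\mathbb B$ with $K=2$. Also, $X$ vanishes at $\Phi^{-1}(0)\in r\mathbb B$. Hence $X\in\mathcal M_n(2,r)$.

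Call $x$ *$j$-open* if $|u_k|\le2\delta_k$ for all $j<k\le d$. Call it a *$j$-hit* if it is $j$-open and $|u_j|\le2\delta_j$. For $j<d$, the $j$-open points are exactly the $(j+1)$-hits. Whether $x$ is $j$-open does not depend on $\varphi_j$.

LEMMA 6.2. *If $x$ is not $j$-open, then $X$ near $x$ does not depend on $\varphi_j$. If $x$ is $j$-open but not a $j$-hit, it depends on $\varphi_j$ only through the sign of $u_j(x)$. If $|X(x)|\le w_1/2$, then $x$ is a 1-hit.*

*Proof.* We have $X_i=V_i\circ\Phi+\sum_{l<i}(\partial_l\varphi_i)X_l$. In the first two cases $V_i=0$ near $\Phi(x)$ for $i<j$. So $X_i=0$ for $i<j$, and no derivative of $\varphi_j$ occurs. Further, $V_j=0$ in the first case and $V_j=\pm w_j\pi_j$ in the second. The components $V_i$ with $i>j$ do not involve $u_j$.

If $x$ is not a 1-hit, take the largest $k\le d$ with $|u_k|\ge\delta_k/2$. Then $|V_k|=w_k\ge w_1$, so $|X(x)|>w_1/2$. □

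### 6.3. COUNTING EVALUATIONS

THEOREM 6.1. *For every $r\in(0,1/2]$ there is $c>0$ with the following property. Suppose that a randomized algorithm makes at most $T$ evaluations and finds an $\varepsilon$-singularity of each $X\in\mathcal M_n(2,r)$ with probability at least $1/2$. Then*
$$T\ge\lfloor c\,4^{-d}L\rfloor^d-1\quad\text{for every }1\le d\le n .$$
*This remains true if the fields are smooth, the metrics have constant negative curvature, and each evaluation also returns all derivatives of $X$.*

*Proof.* Take $m=\lfloor c4^{-d}L\rfloor$, which we may assume positive. For small $c$, (6.1) gives $\varepsilon\le w_1/2$. Count the output as a last query and fix the random choices of the algorithm. By Lemma 6.2, it suffices to show that fewer than $N$ queries include a 1-hit with probability at most $1/4$.

Consider a $j$-cell, and the $j$-open queries in it that precede the first $j$-hit in it. Call such a query *fresh* if, in the first $j$ coordinates, it is at distance greater than $\delta_j$ from each earlier one. The function $u_j$ is 2-Lipschitz in these coordinates. So at a query that is not fresh, $u_j$ has the same sign as at the nearby earlier query.

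Call the cell *bad* if it receives a $j$-hit, it is dominant at the first such hit, and it has fewer than $m$ fresh queries.

*Bad cells are unlikely.* Fix a cell and all variables except its own variable $\xi=\xi_{j,c}$. Answers outside the cell do not depend on $\xi$. In particular, whether the algorithm ever enters the cell does not depend on $\xi$.

By Lemma 6.2, the queries up to and including the first $j$-hit in the cell are determined by the signs of $u_j$ at the fresh queries. If the cell is bad, that hit is therefore determined by its index and a string of $m$ signs, padded if necessary. So it is one of at most $2^mN$ points that do not depend on $\xi$.

At a point where the cell is dominant, a $j$-hit confines $\xi$ to an interval of length $2^{d+2}\delta_j$. This has probability at most $2^{d+2}\theta$. Thus
$$\Pr(\text{the cell is bad})\le2^{m+d+2}N\theta\,\Pr(\text{the cell is entered}).$$
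A run enters at most $d2^dN$ cells. Summing over all cells, the probability that some cell is bad is at most $d2^{m+2d+2}N^2\theta$. This is at most $1/4$ for large $C_0$.

*Without bad cells, a 1-hit requires $N$ queries.* Let the query $x$ be a $j$-hit, and choose a $j$-cell dominant at $x$. If $x$ is not the first $j$-hit in this cell, pass to the first one and repeat. After fewer than $N$ steps we reach a query that is the first $j$-hit in a cell dominant at it. This cell is not bad, so it has $m$ fresh queries. Call them the *children* of $x$.

The children are $j$-open and pairwise more than $\delta_j$ apart in the first $j$ coordinates. In the first $j-1$ coordinates a $j$-cell has diameter at most $2\sqrt d\,\ell_j$, so there the children lie within $2\sqrt dN\ell_j$ of $x$.

For $j<d$ the children are $(j+1)$-hits. Starting from a 1-hit, we obtain an $m$-ary tree of queries of depth $d$. In the first $j$ coordinates, a node at depth $j$ differs from its descendants by at most
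$$\sum_{k>j}2\sqrt dN\ell_k\le4\sqrt dN\theta\,\delta_j<\delta_j/2 .$$
Hence different siblings have disjoint sets of leaves, and the $m^d=N$ leaves are distinct queries. This is impossible with fewer than $N$ queries. □

Taking $d=n$ and $d=\lfloor\frac14\log_2L\rfloor$, and comparing with Theorems 4.1 and 5.1, we obtain the results announced in the introduction.

COROLLARY 6.1. *Fix $K\ge2$ and $0<r\le1/2$, and let $\varepsilon\to0$. For deterministic and for randomized algorithms, the optimal number of evaluations on $\mathcal M_n(K,r)$ is*

1. *$\Theta(L^n)$, if $n$ is fixed;*
2. *$L^{\Theta(\log L)}$, if $r\le r_0(K)$ and $\log_2L\le n\le L^{O(1)}$.*

## 7. Final Remarks

In fixed dimension, the existence of a metric that makes a Lipschitz field monotone brings the cost of finding an $\varepsilon$-singularity down from a power of $1/\varepsilon$ to $\log^n(1/\varepsilon)$. No condition on the sign or constancy of the curvature is needed. When the metric is unknown, the hyperbolic spaces considered in [7] are already as hard as the general case.

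These are statements about complexity. The constant in Theorem 4.1 grows very quickly with $n$, and we make no claim about practical performance or rounding errors.

We have not determined the complexity when $n\to\infty$ with $n=o(\log L)$, or when $n$ grows faster than every power of $L$. The lower bound does not apply when geodesics are available. In particular, we do not know whether Corollary 5.1 can be improved to polynomial time for monotone fields on symmetric spaces.
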